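# A Sharp Threshold for Linear Classification from Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Yan (2007) proved that the least squares classifier can be estimated consistently, up to sign, from pairs of examples marked only as "same class" or "different class". We determine how many pairs this takes. Let $p$ be the dimension and $1-\rho$ the best linear squared risk. In high dimension, $(1+\epsilon)p/(2\rho^2)$ pairs suffice to beat random guessing in polynomial time, given the second moment matrix of the features or $O_\epsilon(p/\rho)$ unlabeled examples. This holds for every distribution with finite second moments, and the constant $1/2$ is optimal for every $\rho$. From $n$ pairs alone, we obtain excess risk $O(\min\{\rho,p/(n\rho)\})$, up to sign and scale. We also show that the minimax excess risk is asymptotic to $\sqrt{p/(2n)}$ as $p$ and then $n/p$ tend to infinity.

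## 1. Introduction

It is often easier to tell whether two examples share a class than to name the class. Zhang and Yan (2007) showed that such information determines the least squares vector $\beta$ up to sign, since regression on symmetrized outer products has population solution $\beta\beta^T$. Their regression has $p(p+1)/2$ unknowns, and their guarantee concerns the limit $n\to\infty$ with the distribution fixed. Later work gives convergence rates for empirical risk minimization over bounded function classes (Bao et al., 2022). An exact threshold is known for the special case of uniformly distributed one-hot features, the censored block model (Saade et al., 2015).

In this paper we show that this threshold can be reached for every distribution. We assume no model for the labels, no independence between coordinates and no moments beyond the second. Our results are as follows.

1. If $\Sigma=\mathbb E[XX^T]$ is known, then $\pm\beta$ can be estimated with excess squared risk at most $(1+\epsilon)(p+C_\epsilon)/(2n\rho)$ (Corollary 2).
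2. If $\Sigma$ is unknown, then $O_\epsilon(p/\rho)$ unlabeled examples suffice to reach the same threshold (Theorem 4).
3. From pairs alone, the excess risk up to sign and scale is at most $\min\{\rho,p/(2n\rho)\}+\epsilon\sqrt{p/n}$ once $p$ and $n/p$ exceed a constant. It is always within a constant factor of this minimum (Theorem 5).
4. No method improves the threshold for any $\rho$, or the leading constant of the risk as $\rho\to0$ (Theorem 6).

All estimators run in polynomial time for fixed $\epsilon$, and none needs to know $\rho$.

## 2. Review

Let $(X,Y)$ take values in $\mathbb R^p\times\{\pm1\}$, with $\Sigma=\mathbb E[XX^T]$ finite and nonsingular. A pairwise constraint is a triple $(X^L,X^R,\tilde Y)$, where $(X^L,Y^L)$ and $(X^R,Y^R)$ are independent copies of $(X,Y)$ and $\tilde Y=Y^LY^R$. We observe $n$ independent constraints. This is the setting of Zhang and Yan's Theorem 1. Put
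$$\beta=\Sigma^{-1}\mathbb E[XY],\qquad \rho=\beta^T\Sigma\beta=1-\mathbb E(Y-\beta^TX)^2,$$
and assume $\rho>0$.

Constraints cannot distinguish $Y$ from $-Y$, and rescaling a predictor does not move its decision boundary. We therefore evaluate a square integrable predictor $f$ through its best multiple:
$$\rho(f)=\frac{(\mathbb E[Yf(X)])^2}{\mathbb E f(X)^2}=1-\min_{t\in\mathbb R}\mathbb E(Y-tf(X))^2,\qquad \mathcal E(f)=\rho-\rho(f),$$
with $\rho(0)=0$. Thus $\mathcal E(f)\le\rho$ is the excess squared risk up to sign and scale.

Achieving $\rho(f)>0$ amounts to beating random guessing. Indeed, clip the best multiple of $f$ to $[-1,1]$ and predict a random label with that mean. The classification error is then at most $1/2-\rho(f)/4$. Conversely, a $\pm1$ classifier $f$ with error $1/2-\Delta$ has $\rho(f)=4\Delta^2$. The sign can be chosen afterwards from labeled examples, as in Zhang and Yan (2007).

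We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $\Gamma\succ0$, let $\|v\|_\Gamma^2=v^T\Gamma v$, and let $\sin_\Gamma(v,w)$ be the sine of the angle between the lines of $v$ and $w$ in this norm. It is a metric on lines. Constants $C_\epsilon$ depend only on $\epsilon$. They also absorb the rounding involved in reserving a fixed fraction of a sample.

## 3. The Method

Let $\phi$ be a feature map and $c=\mathbb E[Y\phi(X)]$. Each constraint supplies the matrix
$$\tfrac12\tilde Y\big(\phi(X^L)\phi(X^R)^T+\phi(X^R)\phi(X^L)^T\big),\tag{1}$$
whose mean is $cc^T$. A power of the sample mean of (1) uses the same constraint several times, so it depends on high moments of $X$. We multiply averages over *distinct* blocks of constraints. The variance of the result then depends only on second moments.

**Algorithm 1.** The inputs are $n$ constraints, a map $\phi$, an accuracy $\epsilon\in(0,1]$ and a size parameter $D$.

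1. Set $\ell=1+\lceil\log D/\log(1+\epsilon/3)\rceil$, $k=\lceil20\ell/\epsilon\rceil$ and $n_0=\lfloor n/(k+1)\rfloor$. If $n_0=0$, let $\hat v$ be any unit vector and go to step 5.
2. Let $M_0,\dots,M_k$ be the averages of (1) over disjoint blocks of $n_0$ constraints.
3. Let $U$ be the average of $M_{j_1}\cdots M_{j_\ell}$ over all sequences of distinct indices in $\{1,\dots,k\}$.
4. Let $\hat v$ be a unit eigenvector for the largest eigenvalue of $UM_0U$.
5. Output $\hat f(x)=\hat v^T\phi(x)$.

Reversing the sequences shows that $U$ is symmetric. The sum $U_J$ of the products over all orderings of a set $J$ satisfies $U_J=\sum_{j\in J}U_{J\setminus\{j\}}M_j$. Hence step 3 takes at most $k2^k=D^{O(1/\epsilon^2)}$ matrix multiplications.

When $\Sigma$ is known we use $\phi(x)=\Sigma^{-1/2}x$. Otherwise we build $\phi$ from at most $2N$ independent unlabeled examples and a parameter $\delta\in(0,1/3]$. Let $S=\sum xx^T$, summed over $\lfloor\delta N\rfloor$ of them, and let $S^+$ be its pseudoinverse. Define
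$$\mathcal B=\{x\in\operatorname{range}S:\ x^TS^+x\le\delta\},\qquad \psi(x)=(S^+)^{1/2}x\,\mathbf 1_{\mathcal B}(x).$$
With $N$ further examples $x_1,\dots,x_N$, put
$$G=I+\sum_{j=1}^N\psi(x_j)\psi(x_j)^T,\qquad \phi(x)=\sqrt N\,G^{-1/2}\psi(x).\tag{2}$$

## 4. Analysis

All our upper bounds rest on the following result. The matrix $\Gamma$ in it need not be known to the algorithm.

**Theorem 1.** *For every $\epsilon\in(0,1]$ there is $D_0(\epsilon)$ with the following property. Let $D\ge D_0(\epsilon)$ and $c\ne0$. Suppose that $\Gamma\succ0$ satisfies $\mathbb E[\phi(X)\phi(X)^T]\preceq\Gamma$ and*
$$\operatorname{tr}\Gamma\le D,\qquad \operatorname{tr}\Gamma^2\le D,\qquad \|\Gamma\|\le\log^2D,\qquad c^T\Gamma c\ge|c|^2/2.$$
*Then Algorithm 1 satisfies*
$$\mathbb E\sin_\Gamma^2(\hat v,c)\le(1+\epsilon)\frac{D}{2n|c|^4}.$$

**Proof.** Asymptotic notation refers to $D\to\infty$ with $\epsilon$ fixed, uniformly in everything else. Put
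$$a=|c|^2,\quad u=c/|c|,\quad \omega=u^T\Gamma u\ge\tfrac12,\quad \Lambda=\log^2D,\quad \gamma=\frac{D}{2(k-\ell)n_0a^2}.$$
We may assume that the claimed bound is less than one. Since $cc^T\preceq\Gamma$, we have $a\le\Lambda$, so $n\ge D/(2\Lambda^2)$ and $n_0\to\infty$. Also $(k+1)/(k-\ell)\le1+\epsilon/9$. For large $D$ it follows that
$$\gamma\le\Big(1+\frac\epsilon4\Big)\frac D{2na^2}\le\frac1{1+\epsilon/3},\qquad D\gamma^\ell\le\gamma.\tag{3}$$

*Step 1: reduction to Gaussian noise.* Write $M_j/a=uu^T+W_j$. The $W_j$ are independent and centered. The two members of a pair are independent and $\tilde Y^2=1$, so for every symmetric $F$,
$$\mathbb E\langle W_j,F\rangle^2\le\frac{\mathbb E(\phi(X^L)^TF\phi(X^R))^2}{n_0a^2}\le\frac{\operatorname{tr}(F\Gamma F\Gamma)}{n_0a^2}.\tag{4}$$
The last expression is the variance of $\langle W,F\rangle$ for a centered symmetric Gaussian matrix $W$ with
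$$\mathbb E[W_{ij}W_{i'j'}]=\frac{\Gamma_{ii'}\Gamma_{jj'}+\Gamma_{ij'}\Gamma_{ji'}}{2n_0a^2}.\tag{5}$$

Write $\bar U=a^{-\ell}U=uu^T+\Xi$, so that $\mathbb E\Xi=0$. We will bound
$$V(A,B)=\mathbb E\operatorname{tr}(A\Xi B\Xi^T)$$
for $(A,B)=(\Gamma,uu^T)$ and $(A,B)=(I,I)$.

Given the other blocks, $\Xi$ is affine in $W_j$. The trace is therefore a sum of squares of affine functions of $W_j$. By (4), replacing $W_j$ by an independent copy of $W$ cannot decrease $V(A,B)$. Doing this for each block, we may assume (5) when bounding $V$.

*Step 2: expansion into diagrams.* Expand each product in $\bar U$ according to the set $J\subseteq\{1,\dots,\ell\}$ of positions that take a noise factor. For $|J|=s$, the term is an average over the $(k)_s=k(k-1)\cdots(k-s+1)$ assignments of distinct blocks to $J$. Two products are uncorrelated unless their noise factors use the same set of blocks. In that case the assignments induce a bijection $\pi:J\to J'$, and each bijection arises $(k)_s$ times.

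We record the terms as follows. Draw two rows of $\ell$ positions, each position having a left and a right *port*. In each row, join the right port of position $i$ to the left port of position $i+1$ by an *internal link*. Join the two leftmost ports by an *end link* carrying $A$, and the two rightmost ports by one carrying $B$.

A *diagram of order $s$* consists of:

- sets $J$ and $J'$ of $s$ positions in the top and bottom rows;
- a bijection $\pi:J\to J'$;
- for each $i\in J$, one of the two ways of joining the ports of $i$ to those of $\pi(i)$ by two *rungs*.

The two ways correspond to the two terms in (5). Rungs carry $\Gamma$, internal links carry $I$, and ports without a rung carry $u$. If $B=uu^T$, we delete the right end link and place a factor $u$ at each of its ports.

The links and rungs form disjoint paths and cycles. A path containing $j$ factors $\Gamma$ has value $u^T\Gamma^ju\le\Lambda^j$. A cycle containing $j\ge1$ such factors has value $\operatorname{tr}\Gamma^j\le D\Lambda^{j-1}$. The value of a diagram is the product of these values, and (5) gives
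$$V(A,B)\le\sum_{s=1}^\ell\frac{\sum_{\text{order }s}\text{value}}{(k)_s(2n_0a^2)^s}\le\sum_{s=1}^\ell\gamma^sD^{-s}\sum_{\text{order }s}\text{value}.\tag{6}$$

*Step 3: counting diagrams.* Call a cycle a *square* if it has two rungs and no end link. Its value is $\operatorname{tr}\Gamma^2\le D$. The top link of a square joins two consecutive positions of $J$. These links group $J$ into $r\ge1$ runs of consecutive positions. There are then $s-r$ squares, and $2r$ rungs lie outside squares.

Within a run, the rungs at one position determine those at the next. A diagram is therefore specified by giving, for each run, its start, its length, the image of its start and one of two orientations. So at most $(2\ell^3)^r$ diagrams have $r$ runs.

Let $z$ be the number of cycles other than squares, and suppose $z_0$ of them contain an end link. Rungs and end links change rows, while internal links do not. A cycle without an end link thus has an even number of rungs, and at least four unless it is a square. Hence $2r\ge z_0+4(z-z_0)$, and
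$$z-r\le\frac{3z_0}4-\frac r2,\qquad D^{-s}\cdot\text{value}\le\Lambda^{2r+1}D^{z-r}.\tag{7}$$
Put $H=2\ell^3\Lambda^3$, which is polylogarithmic in $D$.

First take $(A,B)=(\Gamma,uu^T)$, so that $z_0\le1$. Then $z-r\le-r/8$ unless $r=z=1$. In that exceptional case the cycle contains the left end link and an odd number of rungs, hence exactly one. This forces $J=J'=\{1,\dots,s\}$, with every rung joining corresponding ports. That diagram has value $(\operatorname{tr}\Gamma^2)^s\omega\le D^s\omega$. The other diagrams contribute at most $D^s\sum_{r\ge1}(HD^{-1/8})^r=o(1)D^s$. By (6),
$$\mathbb E\|\Xi u\|_\Gamma^2\le(\omega+o(1))\frac\gamma{1-\gamma}.\tag{8}$$

Next take $(A,B)=(I,I)$, so that $z_0\le2$. The integer $z-r$ is at most $(3-r)/2$, and it is positive only when $r=1$ and $z=z_0=2$. In that case one run contains both $1$ and $\ell$, so $s=\ell$. Thus, for large $D$,
$$D^{-s}\sum_{\text{order }s}\text{value}\le HD\,\mathbf 1_{s=\ell}+H+H^2+\sum_{r\ge3}H^rD^{(3-r)/2}\le HD\,\mathbf 1_{s=\ell}+4H^3.$$
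Together with (3) and (6), this gives
$$\mathbb E\|\Xi\|_F^2=O(H^3\gamma).\tag{9}$$

*Step 4: extracting a vector.* We return to the original noise, for which (8) and (9) hold by Step 1. Let
$$v=\bar Uu=u+\Xi u,\qquad Z=\|(1-\gamma)v-u\|_\Gamma/\sqrt\omega.$$
Since $\Xi$ is centered, (8) gives
$$\mathbb EZ^2\le\gamma^2+(1+o(1))\gamma(1-\gamma)=(1+o(1))\gamma.$$

The vector $\hat v$ is a top eigenvector of $vv^T+\Delta$, where $\Delta=\bar UW_0\bar U$. As $W_0$ is independent of $\bar U$, we can apply (4) to each entry of $\Delta$ and obtain
$$\mathbb E\big[\|\Delta\|_F^2\mid\bar U\big]\le\frac{\Lambda^2\|\bar U\|_F^4}{n_0a^2}\le\frac{2k\gamma\Lambda^2}{D}\|\bar U\|_F^4.$$
For $v\neq0$, comparing the Rayleigh quotients at $\hat v$ and $v/|v|$ gives
$$|v|^2\sin_I^2(\hat v,v)\le\sqrt2\,\|\Delta\|_F\sin_I(\hat v,v).$$
So the Euclidean projection $\tilde v$ of $v$ on the line of $\hat v$ satisfies $|\tilde v-v|\le\sqrt2\|\Delta\|_F/|v|$. There are three cases.

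- The event $\|\Xi\|_F^2>D^{1/4}$ has probability $o(\gamma)$ by (9). On it we bound the sine by one.
- If $|v|<D^{-1/8}$, then $Z\ge1-\sqrt{2\Lambda}D^{-1/8}$, so $\sin_\Gamma(\hat v,u)\le(1+o(1))Z$.
- On the remaining event $\Omega$, use $\sin_\Gamma(\hat v,u)\le Z+\|\tilde v-v\|_\Gamma/\sqrt\omega$. Here $\|\bar U\|_F^4\le16D^{1/2}$, so
$$\mathbb E\big[\|\tilde v-v\|_\Gamma^2\mathbf 1_\Omega\big]\le64k\Lambda^3D^{-1/4}\gamma=o(\gamma).$$

Minkowski's inequality yields $\mathbb E\sin^2_\Gamma(\hat v,u)\le(1+o(1))\gamma$, and (3) completes the proof. ■

**Corollary 2.** *Suppose that $\Sigma$ is known. For every $\epsilon>0$ there is a polynomial-time estimator $\hat\beta$ such that, for all $n$, $p$ and all distributions,*
$$\mathbb E\min_{s=\pm1}\|s\hat\beta-\beta\|_\Sigma^2\le(1+\epsilon)\frac{p+C_\epsilon}{2n\rho}.$$

**Proof.** Assume $\epsilon\le1/2$ and reserve $n_1=\lceil\epsilon n\rceil$ constraints. Run Algorithm 1 on the others with $\phi(x)=\Sigma^{-1/2}x$ and $D=\max\{p,D_0(\epsilon)\}$. Here $c=\Sigma^{1/2}\beta$ and $|c|^2=\rho$. With $t=|\hat v^Tc|$, Theorem 1 for $\Gamma=I$ gives
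$$\mathbb E(\rho-t^2)\le\frac{(1+\epsilon)D}{2(n-n_1)\rho}.$$

Given $\hat v$, the average of $\tilde Y\hat f(X^L)\hat f(X^R)$ over the reserved constraints has mean $t^2$ and variance at most $1/n_1$. Let $\hat t$ be the square root of its positive part. Then
$$\mathbb E\big[(\hat t-t)^2\mid\hat v\big]\le\min\Big\{\frac1{n_1t^2},\frac1{\sqrt{n_1}}\Big\}\le\epsilon(\rho-t^2)+\frac2{\epsilon n_1\rho}.$$
For the last inequality, use the first term when $t^2\ge\rho/2$. Otherwise use $n_1^{-1/2}\le\epsilon\rho/2+1/(2\epsilon n_1\rho)$.

The estimator $\hat\beta=\hat t\,\Sigma^{-1/2}\hat v$ has loss $\rho-t^2+(\hat t-t)^2$. Combine the two bounds and rescale $\epsilon$. ■

### 4.1. Unknown Second Moments

With only second moments, the sample covariance need not be close to $\Sigma$ in operator norm. Theorem 1 needs less: accuracy in Frobenius norm and along one direction, together with a crude operator norm bound. The map (2) provides these.

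We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $p\times p$ matrices have norms at most $\kappa$ and their means sum to $I$, then their sum dominates $I/2$ except with probability $pe^{-1/(8\kappa)}$. We enlarge $D_0$ so that $\log^2D\ge16(1+\log D)$ for $D\ge D_0$.

**Lemma 3.** *Let $0<\tau\le1/100$. Run Algorithm 1 with the map (2), accuracy $\tau$ and $D=\max\{(1+\tau)^2p,D_0(\tau)\}$. There are a random variable $\theta\in[0,1]$ and an event $\Omega$, the latter determined by the unlabeled examples, such that*
$$\mathbb P(\Omega^c)\le\frac1{\tau^2}\Big(8\delta+\frac{2p}{\delta^2N\rho}\Big),$$
*and on $\Omega$,*
$$\mathcal E(\hat f)\le\rho(\theta^2+4\tau),\qquad \mathbb E[\theta^2\mid\text{unlabeled examples}]\le(1+6\tau)\frac D{2n\rho^2}.$$

**Proof.** Condition on $S$, and define
$$\bar G=\mathbb EG,\quad R=\bar G^{1/2}G^{-1}\bar G^{1/2},\quad \Gamma=G^{-1/2}\bar GG^{-1/2},\quad b=\sqrt N\,\bar G^{-1/2}\mathbb E[Y\psi(X)].$$
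The matrix $\Gamma$ dominates the second moment matrix of $\phi(X)$ and has the same eigenvalues as $R$. Since $c=G^{-1/2}\bar G^{1/2}b$,
$$|c|^2=b^TRb,\qquad c^T\Gamma c=|Rb|^2,\qquad c^T\Gamma^{-1}c=|b|^2.\tag{10}$$

*Accuracy of $R$.* Fix a unit vector $w$ and put $z=\bar G^{1/2}w$. Let $\psi=\psi(X)$ for a fresh example, and set $G_+=G+\psi\psi^T$, $y=G^{-1}z$ and $y_+=G_+^{-1}z$. Then $y=(I+G^{-1}\psi\psi^T)y_+$. As $G\succeq I$ and $|\psi|^2\le\delta$, we get $|y|\le(1+\delta)|y_+|$ and $|\psi^Ty|\le(1+\delta)|\psi^Ty_+|$. The $N+1$ examples in $G_+$ are exchangeable, so
$$\mathbb E|Rw|^2=\mathbb E\big[|y|^2+N(\psi^Ty)^2\big]\le(1+\delta)^2\,\mathbb E[y_+^TG_+y_+]\le(1+\delta)^2\,\mathbb E[w^TRw].$$
Since $\mathbb ER^{-1}=I$, Jensen's inequality gives $\mathbb E[w^TRw]\ge1$. As $(1+\delta)^2<2$, we conclude that
$$\mathbb E|Rw-w|^2\le(1+\delta)^2-1\le3\delta.\tag{11}$$

*Norm of $R$.* Put $\Lambda=\log^2D$ and $G'=G+(\Lambda/2-1)I$. Cut the deterministic part of $G'$ into small pieces. Then $G'$ is a sum of independent positive semidefinite matrices of norm at most $\delta$, and $\mathbb EG'\succeq(\Lambda/2)I$. Conjugate by $(\mathbb EG')^{-1/2}$ and apply the Chernoff bound. Except with probability $pe^{-\Lambda/(16\delta)}\le\delta$,
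$$\bar G\preceq\mathbb EG'\preceq2G'\preceq\Lambda G,$$
and hence $\|R\|\le\Lambda$.

*Length of $b$.* We have
$$|b|^2=\max_w\Big\{\mathbb E\big[2Yw^T\psi(X)-(w^T\psi(X))^2\big]-|w|^2/N\Big\}.$$
Take $w=S^{1/2}\beta$. Since $2Yt-t^2\le1$ for all $t$,
$$|b|^2\ge\rho-\mathbb P(X\notin\mathcal B\mid S)-\beta^TS\beta/N.$$
Now average over $S$. By exchangeability, the leverage $X^T(S+XX^T)^+X$ has mean at most $p/(\delta N)$. It is at least $\delta/2$ when $X\notin\mathcal B$. Therefore
$$\mathbb E(\rho-|b|^2)_+\le\frac{2p}{\delta^2N}+\delta\rho.\tag{12}$$

*Conclusion.* Let $\Omega$ be the event that
$$|b|^2\ge(1-\tau)\rho,\quad |Rb-b|\le\tau|b|,\quad \|R-I\|_F\le\tau\sqrt p,\quad \|R\|\le\Lambda.$$
Its probability bound follows from (11), (12), Markov's inequality and the bound on $\|R\|$.

On $\Omega$, both $\operatorname{tr}\Gamma$ and $\operatorname{tr}\Gamma^2$ are at most $D$. By (10), $|c|^2\ge(1-\tau)|b|^2\ge(1-\tau)^2\rho$ and $c^T\Gamma c\ge|c|^4/|b|^2\ge|c|^2/2$. Theorem 1 now gives the stated bound for $\theta=\sin_\Gamma(\hat v,c)$.

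Finally, (10) gives $\sin_\Gamma(c,\Gamma^{-1}c)=\sin_I(Rb,b)\le\tau$. By the triangle inequality,
$$\rho(\hat f)\ge\frac{(c^T\hat v)^2}{\hat v^T\Gamma\hat v}=|b|^2\big(1-\sin_\Gamma^2(\hat v,\Gamma^{-1}c)\big)\ge(1-\tau)\rho\big(1-(\theta+\tau)^2\big)_+\ge\rho(1-\theta^2-4\tau).\quad■$$

**Theorem 4.** *For every $\epsilon>0$ there is a polynomial-time estimator that uses $n$ constraints and $2N$ unlabeled examples and satisfies, for every distribution,*
$$\mathbb E\big[\mathcal E(\hat f)_+\big]\le\frac{p+C_\epsilon}{2n\rho}+\epsilon\rho+C_\epsilon\frac pN.$$

**Proof.** Apply Lemma 3 with $\delta=\tau^3$. The event $\Omega^c$ contributes at most $8\tau\rho+2p/(\tau^8N)$. Since $\theta\le1$, the conditional mean of $\theta^2$ on $\Omega$ is at most $(p+D_0(\tau))/(2n\rho^2)+9\tau$. Take $\tau=\min\{\epsilon/21,1/100\}$. ■

In particular, fix $\epsilon>0$ and let $n\ge(1+\epsilon)p/(2\rho^2)$, $N\ge C_\epsilon p/\rho$ and $p\ge C_\epsilon$. Theorem 4, applied with a smaller accuracy parameter, gives $\mathbb E\rho(\hat f)\ge\rho/C_\epsilon$.

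### 4.2. Combined Estimator

Unlabeled examples can be taken from the constraints themselves. It remains to remove the term $\epsilon\rho$ when $\rho$ is far above the threshold. We do so with one more regression.

We use the following result (Forster & Warmuth, 2002; in this form, Mourtada et al., 2021, Section 1). Suppose a response $T$ satisfies $\mathbb E[T^2\mid X]\le\sigma^2$. From $n_1$ observations, the Forster–Warmuth estimator has expected squared risk at most $2\sigma^2p/n_1$ above that of the best linear predictor. It is the least squares predictor multiplied by a nonnegative function of the leverage, and it does not use $\sigma$.

For a fixed $g$ with $\mu=\mathbb E[Yg(X)]\ne0$, regress $T=\tilde Yg(X^R)$ on $X^L$. Here $\sigma^2=\mathbb Eg(X)^2$. Every $f$ has risk at least $\mathbb ET^2-\mu^2\rho(f)$, and the best linear risk is $\mathbb ET^2-\mu^2\rho$. The resulting estimator $\hat f_g$ therefore satisfies
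$$\mathbb E\,\mathcal E(\hat f_g)\le\frac{2p}{n_1\rho(g)}.\tag{13}$$

**Theorem 5.** *Put $r_n=\min\{\rho,\,p/(2n\rho)\}$. For every $\epsilon>0$ there is a polynomial-time estimator that uses only the $n$ constraints and satisfies, for every distribution,*
$$\mathbb E\,\mathcal E(\hat f)\le C_\epsilon r_n.$$
*If $p\ge C_\epsilon$ and $n\ge C_\epsilon p$, it also satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le r_n+\epsilon\sqrt{p/n}.$$

**Proof.** Assume $\epsilon\le1/10$ and put $\nu=\sqrt{p/n}$. Implied constants may depend on $\epsilon$. We may assume that $\nu$ is below any given constant depending on $\epsilon$. Otherwise the first claim follows from $\mathcal E\le\rho$ and the second is vacuous. Reserve eleven groups of $n_1=\lfloor\epsilon n/11\rfloor$ constraints.

*Candidates.* On each of the first eight groups apply Lemma 3 with $\tau=1/100$ and $\delta=\nu^{1/4}$, using half the group as unlabeled examples. Call the outputs $g_1,\dots,g_8$. If $\rho\ge\nu$, Markov's inequality gives
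$$\mathbb P\big(\rho(g_j)<3\rho/4\big)=O\big(\nu^{1/4}+\nu^{3/2}/\rho+\nu^2/\rho^2\big)=O\big((\nu/\rho)^{1/4}\big).$$
By independence, some $g_j$ has $\rho(g_j)\ge3\rho/4$, except with probability $O(\nu^2/\rho^2)$.

*Clipping.* Let $h_j$ be the $\lceil\nu n_1\rceil$-th largest value of $|g_j(X^L)|$ in the ninth group. Let $\bar g_j$ be $g_j$ clipped to $[-h_j,h_j]$. By binomial Chernoff bounds, a fresh example satisfies
$$\mathbb P(|g_j(X)|\ge h_j)\ge\nu/2,\qquad \mathbb P(|g_j(X)|>h_j)\le2\nu,$$
except with probability $2e^{-\nu n_1/6}=O(1/(np))$ over the ninth group.

The first inequality gives $\bar g_j^2\le(2/\nu)\mathbb E\bar g_j^2$. The second gives $\rho(\bar g_j)\ge\rho(g_j)-8\nu$. To see this, let $t$ be the best multiplier for $g_j$. If $|t|h_j\ge1$, clipping does not increase the loss $(Y-tg_j)^2$. Otherwise the loss at each clipped point is at most $4$.

*Selection.* On the tenth group compute
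$$\hat\rho_j=\frac{\sum\tilde Y\bar g_j(X^L)\bar g_j(X^R)}{\sum\bar g_j(X^L)^2},\qquad\text{with }0/0=0.$$
For $\bar g_j\ne0$, divide both sums by $n_1\mathbb E\bar g_j^2$. By the bound on $\bar g_j^2$ and a Chernoff bound, the denominator lies in $[1/2,2]$ except with probability $O(1/(np))$. The numerator has mean $\rho(\bar g_j)$ and variance at most $1/n_1$. For any $w>0$, it is therefore within $w$ of its mean except with probability $O(1/(nw^2))$.

Let $j^*$ maximize $\hat\rho_j$, and put $\Theta=100/\epsilon^2$. If $\hat\rho_{j^*}\ge\Theta\nu$, output the estimator in (13) with $g=\bar g_{j^*}$, computed on the eleventh group. Otherwise output a fallback estimator, specified below.

*Strong signal.* Suppose $\rho\ge4\Theta\nu$ and take $w=\rho/16$. Except with probability $O(\nu^2/\rho^2)$, some $\rho(\bar g_j)$ is at least $9\rho/16$ and all the estimates above hold. Then $\hat\rho_{j^*}\ge\rho/4\ge\Theta\nu$ and $\rho(\bar g_{j^*})\ge\rho/16$. By (13) and $\mathcal E\le\rho$,
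$$\mathbb E\,\mathcal E(\hat f)\le C'\nu^2/\rho.$$
Here $C'$ depends on $\epsilon$ but not on the fallback. Both claims follow when $\rho\ge K\nu$, where $K=\max\{4\Theta,C'/\epsilon\}$.

*Weak signal.* Suppose $\rho<K\nu$. The first claim holds because $\rho\le2K^2r_n$.

For the second, take $w=\nu$. Except with probability $O(1/p)$, the regression is selected only if $\rho(\bar g_{j^*})\ge\Theta\nu/4$. In that case (13) is at most $\epsilon\nu$. The exceptional event contributes $O(\nu/p)$.

As fallback, use Theorem 4 with accuracy $\epsilon/K$. Of the unreserved constraints, $\epsilon n$ supply unlabeled examples and $(1-2\epsilon)n$ go to Algorithm 1. The fallback contributes at most
$$\min\Big\{\rho,\frac{p+C_\epsilon}{2(1-2\epsilon)n\rho}\Big\}+\epsilon\nu+C_\epsilon\nu^2.$$
Since $r_n\le\nu$, the total is at most $r_n+5\epsilon\nu+C_\epsilon(\nu/p+\nu^2)$. Rescaling $\epsilon$ proves the second claim. ■

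Each of our predictors is a linear function multiplied by a nonnegative weight. Wherever the weight is positive, its sign is given by a single hyperplane.

### 4.3. Lower Bounds

Part (a) below is the known impossibility result for the censored block model (Lelarge et al., 2015), restated in our setting. We include a proof because it shares most of its steps with part (b).

**Theorem 6.** *Let $p\to\infty$ with $2n/p\to\lambda\in(0,\infty)$, and fix $\rho_*\in(0,1]$. Consider any sequence of estimators, with unlimited computation and knowledge of the law of $X$.*

*(a) If $\lambda\rho_*^2<1$, there are distributions with $\Sigma=I$ and $\rho=\rho_*$ for which $\mathbb E\rho(\hat f)\to0$.*

*(b) For each $\epsilon\in(0,1)$ there is $\rho_0(\epsilon)>0$ such that, if $\rho_*\le\rho_0(\epsilon)$, there are distributions with $\Sigma=I$ and $\rho\to\rho_*$ for which*
$$\liminf\mathbb E\,\mathcal E(\hat f)\ge(1-\epsilon)\min\{\rho_*,\,1/(\lambda\rho_*)\}.$$

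**Proof.** Let $X$ be uniform on $\{\sqrt p\,e_1,\dots,\sqrt p\,e_p\}$, with $\mathbb E[Y\mid X=\sqrt p\,e_i]=\eta_i$. Then $\Sigma=I$ and $\rho=|\eta|^2/p$. Draw the $\eta_i$ independently from a symmetric prior on $[-1,1]$ with variance $\rho_*$. The data form a random multigraph on $p$ vertices, in which an edge $ij$ carries a sign with mean $\eta_i\eta_j$.

Any nonzero predictor has $\rho(\hat f)=(w^T\eta)^2/p$ for a unit vector $w$ chosen by the estimator. By the Cauchy–Schwarz inequality,
$$\mathbb E\rho(\hat f)\le\Big(\frac1{p^2}\sum_{i,j}\mathbb E\big(\mathbb E[\eta_i\eta_j\mid\text{data}]\big)^2\Big)^{1/2}.\tag{14}$$

Consider the same model on a Galton–Watson tree with Poisson($\lambda$) offspring. Observe the tree and its signs to depth $t$, together with the values $\eta$ at depth $t$. Let $q_t$ be the second moment of the posterior mean at the root, so that $q_0=\rho_*$.

For $i\ne j$ and fixed $t$, the radius-$t$ neighborhoods of $i$ and $j$ converge in total variation to two disjoint independent trees of this kind. Reveal all values at distance at least $t$ from both vertices. This can only increase the corresponding term of (14), and on two disjoint trees it makes the posterior factorize. Each off-diagonal term is thus at most $q_t^2+o(1)$. Consequently
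$$\limsup_{p\to\infty}\mathbb E\rho(\hat f)\le q:=\limsup_{t\to\infty}q_t.$$
The event $|\rho-\rho_*|\le p^{-1/4}$ has prior probability tending to one, and $\rho(\hat f)\ge0$. Hence the same bound holds along a deterministic sequence of vectors $\eta$ in this event. It remains to bound $q$.

(a) Use the uniform prior on $\{\pm\sqrt{\rho_*}\}$. Suppose a child has posterior mean $m$ given its own subtree, and its edge to the root has sign $\tilde y$. From this branch alone, the sign of the root has posterior mean $\tilde y\sqrt{\rho_*}\,m$. This variable is symmetric and has second moment $\rho_*q_t$.

Such second moments are subadditive over conditionally independent observations. Indeed, two observations with posterior means $x$ and $y$ have joint density $1+xy$ with respect to the product of their marginals. Their joint posterior mean is $(x+y)/(1+xy)$. When $y$ is symmetric, the second moment of this mean is the expectation, under the product law, of
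$$\frac{x^2+y^2-2x^2y^2}{1-x^2y^2}\le x^2+y^2,$$
where the fraction is read as $1$ if $|xy|=1$. Adding branches one at a time gives $q_{t+1}\le\lambda\rho_*^2q_t$, so $q=0$.

(b) A smoothly truncated Gaussian gives a symmetric, compactly supported density with variance one and Fisher information at most $1+\epsilon^2$. Scale it by $\sqrt{\rho_*}$ and use it as the prior.

We apply the van Trees inequality (Gill & Levit, 1995). For a smooth compactly supported prior with information $\mathcal I_0$ and a regular observation with information at most $\mathcal I$, every estimator has mean squared error at least $1/(\mathcal I_0+\mathcal I)$.

Condition on the number of children of the root and the observations in their subtrees. These are independent of the root value $x$. Let $m_1,m_2,\dots$ be the children's posterior means. Given $x$, the signs on the edges at the root are independent with means $xm_j$. For small $\rho_*$, their information about $x$ is
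$$\sum_j\frac{m_j^2}{1-x^2m_j^2}\le(1+\epsilon^2)\sum_jm_j^2.$$
Since $\mathbb E\sum_jm_j^2=\lambda q_t$, the van Trees and Jensen inequalities give
$$\rho_*-q_{t+1}\ge\frac1{(1+\epsilon^2)(1/\rho_*+\lambda q_t)}.$$
By monotonicity and continuity, the same inequality holds with $q$ on both sides. With $d=1-q/\rho_*$, it implies
$$(1-d)(1-\lambda\rho_*^2d)\le\epsilon^2.$$
If $d<(1-\epsilon)\min\{1,1/(\lambda\rho_*^2)\}$, both factors would exceed $\epsilon$. So $\rho_*-q=\rho_*d$ is at least the claimed bound. ■

**Corollary 7.** *Let $\mathcal M(n,p)=\inf_{\hat f}\sup\mathbb E\,\mathcal E(\hat f)$, where $\hat f$ uses only $n$ constraints and the supremum is over all distributions in Section 2. For every $\epsilon>0$ and every sufficiently large $\lambda$, if $p\to\infty$ and $2n/p\to\lambda$, then eventually*
$$(1-\epsilon)\sqrt{\frac p{2n}}\le\mathcal M(n,p)\le(1+\epsilon)\sqrt{\frac p{2n}}.$$
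*The upper bound is attained in polynomial time.*

**Proof.** For the upper bound, use Theorem 5 and $r_n\le\sqrt{p/(2n)}$. For the lower bound, use Theorem 6(b) with $\rho_*=\lambda^{-1/2}$. In both cases take accuracy $\epsilon/2$. ■

## 5. Related Work

The two moment identities behind (1) and (4) are those in the proof of Zhang and Yan's (2007) Theorem 1. Bao et al. (2018) and Shimada et al. (2021) construct unbiased risk estimators from pairs, with $n^{-1/2}$ estimation error when the class prior differs from $1/2$. Bao et al. (2022) allow balanced classes. For empirical minimization of a pairwise hinge loss over a bounded class, they bound the excess classification error by $O_p(n^{-1/4})$ and an approximation term. They list the sample complexity of Zhang and Yan's method as unknown. Their bounds cover other losses and function classes, whereas we keep the least squares target and obtain sharp constants with a polynomial-time estimator. Bilinear models of this kind also occur in inductive matrix completion, where Jain and Dhillon (2013) treat Gaussian or incoherent features.

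The condition $2n\rho^2/p>1$ is the Kesten–Stigum threshold of the censored block model. Lelarge et al. (2015) proved impossibility below it, and Saade et al. (2015) reached it with a non-backtracking spectral method. The error $p/(2n\rho^2)$ in Theorem 1 matches that of the top eigenvector of a Gaussian spiked matrix with the same variance (Benaych-Georges & Nadakuditi, 2011). Bandeira et al. (2024) extend such spectral transitions to many matrices with dependent entries, under conditions that make the individual summands small. Our contribution is to attain the threshold and the error curve for arbitrary feature distributions.

Hopkins and Steurer (2017) used self-avoiding walks and color coding (Alon et al., 1995) to reach sharp thresholds. The closest work in technique is Ding et al. (2020), from which we take the idea that a multilinear walk statistic needs only second moments. Their walks avoid repeated coordinates. They require independent entries and a delocalized spike, and at distance $\epsilon$ above the threshold they guarantee correlation $\epsilon^{O(1)}$. Our products avoid repeated blocks of observations. This permits dependence between entries and, through the matrix $UM_0U$, gives the sharp error. Products over distinct observations were used earlier by Kong and Valiant (2018) to estimate explained variance.

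The exchangeability argument in Lemma 3 follows Forster and Warmuth (2002) and Mourtada and Rosasco (2022). The reduction to a tree in Theorem 6 is standard in the study of block models, and subadditivity of information on trees goes back to Evans et al. (2000).

## 6. Conclusion and Future Work

We have replaced sign-insensitive consistency by finite-sample bounds that hold under the same distributional assumptions. They give the worst-case threshold $p/(2\rho^2)$ and the minimax excess risk $\sqrt{p/(2n)}$, and both are approached in polynomial time.

Three questions remain. The constant in the full risk curve is proved optimal only as $\rho\to0$. Without $\Sigma$ or extra unlabeled data, we spend $O_\epsilon(p/\rho)$ constraints on the feature map, which is negligible at the threshold only for small $\rho$. Finally, the constants and the exponent in the running time are large, and we have run no experiments. A practical method with the same guarantees would be of interest.
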